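# The Exact Worst-Case Loss of Overlapping Block Selection for Matérn Gaussian Processes in Subpolynomial Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-structured bounds for sparse variational Gaussian processes replace the log-determinant of a dense residual covariance by a penalty computed from small blocks. We determine how much this must lose when the $N$ inputs are arbitrary and their dimension $d$ grows. Blocks may overlap: each observation is conditioned on at most $N^\beta$ others. The exponent $\beta\in(0,1)$, the kernel and the positive noise variance are fixed.

First, for a Matérn kernel of any smoothness $\nu$, any $d=N^{o(1)}$ and any $o(N)$ inducing points, greedy selection gives a penalty at most $\beta^{-\nu}$ times the dense one, up to an additive $o(N)$. The same factor controls the predictive variance at all but $o(N)$ inputs, up to an additive $o(1)$. Second, if also $d/\log N\to\infty$, no choice of blocks and of $N^\beta$ inducing points has a smaller worst-case factor, and for the RBF kernel no finite factor is possible. Finally, the Matérn factor drops to $1$ when $d=o(\log N)$, while for every $\gamma>0$ the guarantee fails for some $\beta$ in dimension $d\le N^\gamma$. The main tool is a concentration inequality for the spectrum of an arbitrary Gaussian kernel matrix.

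## 1 Introduction

Exact Gaussian process (GP) regression requires a dense $N\times N$ covariance matrix. The variational method of Titsias (2009) avoids this by summarizing the data with $M$ inducing variables and paying a penalty for the residual covariance. Titsias (2025) and Bui et al. (2025) lower the penalty with a diagonal scaling of the conditional posterior, and Bui and Titsias (2025) lower it further with a block-diagonal one. The best scaling gives the log-determinant of the full residual, which costs as much as exact inference.

Hoxha and Paulin (2026) observe that the blocks themselves can be optimized. They select them from the geometry of the inputs, obtain tighter bounds in experiments, and prove optimality when the data form well-separated groups. Their work raises a general question: *how much of the dense log-determinant can selected blocks recover on arbitrary inputs of growing dimension?*

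The usual theory does not reach this regime. Guarantees for inducing points (Burt et al., 2020), for other low-rank approximations (Daskalakis et al., 2022) and for the screening effect (Stein, 2002) are informative when $d$ is fixed. The sparse factorizations of Schäfer et al. (2021) use $O(\log^d(N/\epsilon))$ neighbours per point. Sharp high-dimensional results concern particular input distributions, such as the uniform distribution on a sphere or cube (Ghorbani et al., 2021; Mei et al., 2022).

We answer the question for overlapping blocks of size $N^\beta$, at fixed positive noise. Call $c$ an *achievable factor* if, for all inputs, the block penalty can be made at most $c$ times the dense penalty plus $o(N)$, using at most $N^\beta$ inducing points. For the Matérn-$\nu$ kernel and $\log N\ll d=N^{o(1)}$, the smallest achievable factor is exactly

$$\beta^{-\nu}.$$

Theorem 1 gives the lower bound. Theorem 3 gives the upper bound and shows that an existing greedy rule attains it. Thus blocks of size $N^{1-\epsilon}$ lose only $O(\nu\epsilon)+o(1)$ nats per observation against the dense bound. For the RBF kernel in the same range of dimensions, they can be no better than blocks of size one.

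The upper bound rests on Theorem 2: in any Gaussian kernel matrix with $d=N^{o(1)}$, a typical input interacts only with eigenvalues of one polynomial order in $N$. Its proof adapts to kernel matrices the varentropy method for cutoff in Markov processes (Salez, 2025; Pedrotti and Salez, 2025).

## 2 Sparse Bounds

Let $x_1,\dots,x_N\in\mathbb R^d$, and let $y_i$ be $f(x_i)$ plus independent Gaussian noise of variance $\sigma^2>0$, where $f\sim\mathrm{GP}(0,k)$. Write $K$ for the kernel matrix. Given $M$ inducing points with $K_{uu}\succ0$, put $Q=K_{fu}K_{uu}^{-1}K_{uf}$ and $D=K-Q$. We allow $M=0$, in which case $D=K$.

For every scaling matrix $\mathbf M\succ0$, Bui and Titsias (2025) obtain the following lower bound on $\log p(\mathbf y)$:

$$\log\mathcal N(\mathbf y;0,Q+\sigma^2I)-\tfrac12\left\{\operatorname{tr}[(I+\sigma^{-2}D)\mathbf M]-\log|\mathbf M|-N\right\}.\tag{1}$$

We call the term in braces the *penalty*. Its minimum over $\mathbf M$ is $J(D)$, where $J(A)=\log|I+\sigma^{-2}A|$. We write $\mathcal F_{\rm E}$ for the resulting dense bound.

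**Overlapping blocks.** For $A\succeq0$ and $S\subset[N]\setminus\{i\}$, define

$$v_i(A;S)=\min_{\operatorname{supp}\alpha\subset S}\ (e_i-\alpha)^\top A(e_i-\alpha)+\sigma^2|\alpha|^2.\tag{2}$$

This is the variance of coordinate $i$ of $\mathcal N(0,A)$ given noisy observations of the coordinates in $S$.

Choose sets $S_i\subset\{1,\dots,i-1\}$, and let $\alpha_i$ attain $v_i(D;S_i)$. Let $U$ be the triangular matrix with columns $(e_i-\alpha_i)/(1+\sigma^{-2}v_i(D;S_i))^{1/2}$, and take $\mathbf M=UU^\top$. Each column contributes $1$ to the trace in (1), so the penalty is

$$J_{\mathcal S}=\sum_{i=1}^N\log\left(1+\sigma^{-2}v_i(D;S_i)\right)\ \ge\ J(D).\tag{3}$$

We write $\mathcal F_{\mathcal S}$ for this bound. It is the approximation of Vecchia (1988) applied to the residual; see also Schäfer et al. (2021). Empty sets give the diagonal bound. Taking $S_i$ to be the earlier members of the block of $i$ gives the bound of a partition. Taking all earlier indices gives $\mathcal F_{\rm E}$.

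**Prediction.** We use two conventions for the set $T_i$ of candidates available to observation $i$. In *training*, $T_i=\{1,\dots,i-1\}$ for all $i$, in an arbitrary ordering. In *prediction*, $T_i=[N]\setminus\{i\}$ for all $i$. We abbreviate $v_i(A)=v_i(A;T_i)$. Statements about variances hold under both conventions, and statements about penalties use the first.

**Kernels.** We consider

$$k(x,x')=\int_0^\infty e^{-t|x-x'|^2}\mu(dt),$$

where $\mu$ is a probability measure on $(0,\infty)$. Lengthscales are absorbed into the inputs, and the signal variance into $\sigma^2$. The RBF kernel has $\mu=\delta_1$. Our upper bound assumes, for some $\nu>0$,

$$\mu(dt)=t^{-\nu-1}w(t)\,dt\quad\text{with $w$ nondecreasing}.\tag{H}$$

The Matérn-$\nu$ kernel satisfies (H) with $w(t)=e^{-1/t}/\Gamma(\nu)$.

Throughout, $\mu$, $\sigma^2$ and $\beta\in(0,1)$ are fixed, $N\to\infty$, and the block budget is $m=\lceil N^\beta\rceil$. We write $\operatorname{avg}_i$ for $N^{-1}\sum_{i=1}^N$.

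## 3 Why the Dimension Matters

Once $d$ grows faster than $\log N$, there are inputs for which the full data resolve the components of the kernel up to a scale $t=\tau$, while blocks of size $N^\beta$ resolve them only up to $\beta\tau$.

**Theorem 1 (Dimension barrier).** *Fix any $\mu$ and $\tau>0$. Let $d/\log N\to\infty$ and $\log d=o(\log N)$. There are inputs in $\mathbb R^d$ such that*

$$\operatorname{avg}_i\big(v_i(K)-\mu[\tau,\infty)\big)_+\to0,\qquad \operatorname{avg}_i\big(\mu(\beta\tau,\infty)-v_i(D;S_i)\big)_+\to0,$$

*uniformly over all choices of $M\le m$ inducing points and all $S_i\subset[N]\setminus\{i\}$ with $|S_i|\le m$.*

The proof in Appendix A.2 uses random vertices of a cube. The theorem covers every partition into blocks of size at most $m$, however it is selected.

For the Matérn kernel, $\mu(\beta\tau,\infty)/\mu[\tau,\infty)\to\beta^{-\nu}$ as $\tau\to\infty$. Both tails tend to zero and $D\preceq K$, so (3) shows that no factor below $\beta^{-\nu}$ is achievable.

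For the RBF kernel, take $1<\tau<1/\beta$. Then $J(D)=o(N)$, whereas every choice of blocks has $J_{\mathcal S}=N\log(1+\sigma^{-2})-o(N)$. To leading order, this is the penalty obtained with no blocks and no inducing points.

Polynomial dimension creates a further obstruction.

**Proposition 1 (Polynomial dimension).** *For every Matérn-$\nu$ kernel and $\gamma>0$, there are $\beta\in(0,1)$, $c>0$ and inputs of dimension $d\le N^\gamma$ with the following property. For large $N$, all choices of inducing points and sets as in Theorem 1 satisfy*

$$\operatorname{avg}_i\big(v_i(D;S_i)-\beta^{-\nu}v_i(K)\big)\ge c.$$

## 4 Selected Blocks

**Algorithm.** We apply to the residual the greedy rule of Gramacy and Apley (2015) and Huan et al. (2025).

> **Algorithm 1: Greedy block selection for observation $i$**
>
> 1. Start with $S_i=\emptyset$.
> 2. While $|S_i|<m$ and $S_i\ne T_i$, add an index $j\in T_i\setminus S_i$ minimizing $v_i(D;S_i\cup\{j\})$.
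> 3. Return $S_i$ and $\hat v_i=v_i(D;S_i)$.

Ties may be broken arbitrarily. One call uses $O(Nm)$ entries of $D$ and $O(Nm^2)$ further operations (Huan et al., 2025). Since (3) is a sum of bounded terms, a stochastic update needs blocks only for its minibatch.

**Why greedy selection is enough.** Call $L$ a *taper* if $L\succeq0$ and $L_{ii}\le1$ for all $i$. Write $\circ$ for the entrywise product and $\|\cdot\|$ for the operator norm. Tapers are a classical way to approximate covariances (Furrer et al., 2006). Here they enter only the analysis.

**Proposition 2 (Taper comparison).** *Let $D\succeq0$ have diagonal at most $1$. For every taper $L$, every $m\ge1$ and every $i$,*

$$\hat v_i\le v_i(D\circ L)+(1-L_{ii})+4(1+\sigma^{-2})\frac{\|L\|}{m}.$$

The same-block indicator matrix of a partition into blocks of size $b$ is a taper of norm $b$. Hence, for any kernel with diagonal at most $1$, Algorithm 1 comes within $O(Nb/m)$ of the penalty of the best such partition. We will obtain the tapers we need from the spectra of Gaussian kernel matrices.

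**The spectrum seen from one input.** Let $G_t=[e^{-t|x_i-x_j|^2}]_{ij}$ have eigenvalues $\lambda_a$ and orthonormal eigenvectors $u_a$. Since $(G_t)_{ii}=1$, the weights $\lambda_au_a(i)^2$ define a probability distribution on the eigenvalues. We write $\mathbb E_i$, $\mathbb P_i$ and $\operatorname{Var}_i$ for expectation, probability and variance under it.

**Theorem 2 (Spectral concentration).** *For all distinct $x_1,\dots,x_N\in\mathbb R^d$ and all $t>0$,*

$$\operatorname{avg}_i\operatorname{Var}_i(\log\lambda)\le2(1+2\log d)\log N+8.$$

When $d=N^{o(1)}$, the exponent $\log\lambda/\log N$ is therefore nearly deterministic at most inputs, although its value can vary from one input to another.

**Arbitrary inputs.** Our main result says that no input configuration forces a larger factor than the cube of Theorem 1.

**Theorem 3 (Optimal recovery).** *Assume (H) and $\log d=o(\log N)$. For arbitrary inputs in $\mathbb R^d$ and arbitrary $M=o(N)$ inducing points, Algorithm 1 satisfies*

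$$\operatorname{avg}_i\big(\hat v_i-\beta^{-\nu}v_i(D)\big)_+\to0.\tag{4}$$

*Consequently, in training,*

$$J(D)\le J_{\mathcal S}\le\beta^{-\nu}J(D)+o(N),\tag{5}$$

$$0\le\frac{\mathcal F_{\rm E}-\mathcal F_{\mathcal S}}N\le\frac12\log\frac{1+\sigma^2}{\beta^\nu+\sigma^2}+o(1)\le\frac\nu2\log\frac1\beta+o(1).\tag{6}$$

*If $d=o(\log N)$, then (4) and (5) hold with $1$ in place of $\beta^{-\nu}$.*

The limits hold along every sequence of inputs, so they are uniform over inputs and lengthscales. For Matérn kernels the last constant in (6) is the best one independent of $\sigma^2$, as Theorem 1 shows on letting $\sigma\to0$ and then $\tau\to\infty$.

Theorem 3 also bounds test error. Take $M=0$, draw the inputs independently from any distribution on $\mathbb R^d$, and break ties uniformly at random. Regard $x_N$ as the test input. By exchangeability,

$$\mathbb E\,\hat v_N\le\beta^{-\nu}\,\mathbb E\,v_N(K)+o(1).$$

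Under the GP model, these two expectations are the latent mean squared errors of the greedy local predictor and of the exact predictor.

The proof assigns to each input the scale $\tau$ at which $G_t$ ceases to be of low rank there. Theorem 2 makes this transition sharp and decouples inputs with different scales. Concavity of entropy then shows that a truncation of $G_{(1-\beta)\tau}$ is a taper of norm $N^{\beta+o(1)}$ on inputs of scale $\tau$. Multiplying by it shifts every component of the kernel by $(1-\beta)\tau$, so the components between $\beta\tau$ and $\tau$ cross the transition. Condition (H) converts this loss into the factor $\beta^{-\nu}$.

## 5 Conclusion

For Matérn kernels at fixed noise and $d=N^{o(1)}$, overlapping blocks of size $N^\beta$ recover the dense penalty within a constant factor, up to $o(N)$, without any geometric assumption. The best factor is $1$ when $d=o(\log N)$ and $\beta^{-\nu}$ when $d/\log N\to\infty$. Greedy selection attains both. In the second regime the RBF kernel admits no such guarantee.

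**Limitations.** The upper bound uses overlapping blocks, and we do not know whether partitions attain the same factor. The additive errors vanish slowly, and (4) does not control relative error when the variances themselves tend to zero. The exact factor at $d\asymp\log N$ remains open. We compare with $\mathcal F_{\rm E}$ and do not bound the remaining gap to $\log p(\mathbf y)$. Finally, the results concern block size: running Algorithm 1 for every observation is expensive.

## References

- Barron, A., Cohen, A., Dahmen, W., and DeVore, R. (2008). Approximation and learning by greedy algorithms. *Annals of Statistics* 36.
- Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities.* Springer.
- Bourgain, J., Dilworth, S., Ford, K., Konyagin, S., and Kutzarova, D. (2011). Explicit constructions of RIP matrices and related problems. *Duke Mathematical Journal* 159.
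- Bui, T., Ashman, M., and Turner, R. (2025). Tighter sparse variational Gaussian processes. *TMLR*.
- Bui, T., and Titsias, M. (2025). Sparse Gaussian processes: structured approximations and Power-EP revisited. arXiv:2507.02377.
- Burt, D., Rasmussen, C., and van der Wilk, M. (2020). Convergence of sparse variational inference in Gaussian processes regression. *JMLR* 21.
- Daskalakis, C., Dellaportas, P., and Panos, A. (2022). How good are low-rank approximations in Gaussian process regression? *AAAI*.
- Furrer, R., Genton, M., and Nychka, D. (2006). Covariance tapering for interpolation of large spatial datasets. *J. Comput. Graph. Statist.* 15.
- Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics* 49.
- Gramacy, R., and Apley, D. (2015). Local Gaussian process approximation for large computer experiments. *J. Comput. Graph. Statist.* 24.
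- Hoxha, M., and Paulin, D. (2026). Geometry-aware block selection for sparse variational Gaussian processes. arXiv:2610.28256.
- Huan, S., Guinness, J., Katzfuss, M., Owhadi, H., and Schäfer, F. (2025). Sparse inverse Cholesky factorization of dense kernel matrices by greedy conditional selection. *SIAM/ASA J. Uncertain. Quantif.* 13.
- Lieb, E., and Ruskai, M. (1973). Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.* 14.
- Mei, S., Misiakiewicz, T., and Montanari, A. (2022). Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Appl. Comput. Harmon. Anal.* 59.
- O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.
- Pedrotti, F., and Salez, J. (2025). A new cutoff criterion for non-negatively curved chains. arXiv:2501.13079.
- Salez, J. (2025). Cutoff for non-negatively curved diffusion processes. Preprint.
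- Schäfer, F., Katzfuss, M., and Owhadi, H. (2021). Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.* 43.
- Stein, M. (2002). The screening effect in kriging. *Annals of Statistics* 30.
- Thorin, O. (1977). On the infinite divisibility of the Pareto distribution. *Scandinavian Actuarial Journal*.
- Titsias, M. (2009). Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*.
- Titsias, M. (2025). New bounds for sparse variational Gaussian processes. *ICML*.
- Vecchia, A. (1988). Estimation and model identification for continuous spatial processes. *JRSS B* 50.

## A Proofs

We write $A[C]$ for a principal submatrix and $\|\cdot\|_*$ for the nuclear norm. A correlation matrix is a taper with unit diagonal. By (2), $v_i(A)$ is monotone in $A$, is at most $A_{ii}$, and satisfies $v_i(cA)\le c\,v_i(A)$ for $c\ge1$.

### A.1 Negligible Perturbations

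Call $E\succeq0$ *negligible* if $J(E)=o(N)$. The function $J$ is monotone and subadditive. It satisfies $J(E)\le\sigma^{-2}\operatorname{tr}E$, and $J(E)\le r\log(1+\operatorname{tr}E/(r\sigma^2))$ if $E$ has rank $r$. Hence $E$ is negligible if its trace is $o(N)$, or if its rank is $o(N)$ and its trace is $O(N)$.

Write $A\lesssim B$ if $\operatorname{avg}_i(v_i(A)-v_i(B))_+\to0$. This relation is transitive.

**Lemma 1.** *Let $A,B\succeq0$ have diagonals at most $1$. Each of the following implies $A\lesssim B$:*

1. *$A\preceq B+E$ with $E$ negligible.*
2. *$\|A-B\|_*=o(N)$.*
3. *$A$ and $B$ are the Gram matrices of vectors $(a_i)$ and $(b_i)$, and the Gram matrix $E$ of $(a_i-b_i)$ is negligible.*

*Proof.* For (1), put $R=(B+\sigma^2I)^{-1}$ and $E'=R^{1/2}ER^{1/2}$. Then $\log|I+E'|\le J(E)$.

In training, take $\chi(v)=\log(\sigma^2+v)$. The chain rule for determinants gives

$$\sum_i\big[\chi(v_i(B+E))-\chi(v_i(B))\big]=\log|I+E'|=o(N).$$

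In prediction, take $\chi(v)=-1/(\sigma^2+v)$, so that $\chi(v_i(B))=-R_{ii}$. The same sum now equals

$$\operatorname{tr}\big[R\big(I-(I+E')^{-1}\big)\big]\le\sigma^{-2}\log|I+E'|=o(N).$$

In both cases the summands are nonnegative and $\chi'$ is bounded below on $[0,1]$. Since $v_i(A)\le\min\{1,v_i(B+E)\}$, claim (1) follows.

For (2), apply (1) with $E=|A-B|$. For (3), use $A\preceq(1+\eta)B+(1+\eta^{-1})E$, apply the argument for (1), and let $\eta\downarrow0$. ∎

### A.2 Proofs of Theorem 1 and Proposition 1

Let $x_i=s\xi_i$, where the $\xi_i$ are independent and uniform on $\{\pm1\}^d$. With $p_t=(1-e^{-4s^2t})/2$,

$$e^{-t|x_i-x_j|^2}=\prod_{r=1}^d(1-p_t+p_t\xi_{ir}\xi_{jr}).$$

Writing $\xi^T=\prod_{r\in T}\xi_r$ and expanding, we obtain

$$K=\sum_{\ell=0}^d\pi_\ell H_\ell,\qquad (H_\ell)_{ij}=\binom d\ell^{-1}\sum_{|T|=\ell}\xi_i^T\xi_j^T.$$

Here $\pi$ is the mixture of the laws $\mathrm{Bin}(d,p_t)$ over $t\sim\mu$. Each $H_\ell$ is a correlation matrix of rank at most $\binom d\ell$.

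This decomposition by degree is standard (Mei et al., 2022). Because the blocks may depend on the inputs, we need control of all small submatrices at once. The reduction to flat vectors below follows Bourgain et al. (2011).

**Lemma 2.** *Let $d/\log N\to\infty$ and $1\le\ell_1\le\ell_2=O(\ell_1)$, with $\ell_1=o(\log N)$ and $(d/\log N)^{\ell_1}\ge N^{\beta_1-o(1)}$. Put $H=\sum_{\ell=\ell_1}^{\ell_2}\pi_\ell H_\ell$ and $h=\sum_{\ell=\ell_1}^{\ell_2}\pi_\ell$. For fixed $0<\beta_2<\beta_1\le1$, with probability tending to one,*

$$\max_{|S|\le N^{\beta_2}}\|H[S]-hI\|=o(1).$$

*Proof.* Write $H=\Psi^\top\Psi$. The columns $\psi_i=\psi(\xi_i)$ have coordinates $(\pi_{|T|}/\binom d{|T|})^{1/2}\xi_i^T$ for $\ell_1\le|T|\le\ell_2$.

Hypercontractivity (O'Donnell, 2014) states that $\|g\|_p^2\le\sum_T(p-1)^{|T|}\hat g(T)^2$ for every function $g$ on the cube and every $p\ge2$. Take $p=13\log N/\ell_1$, so that $p\ell_2/d=O(\log N/d)<1$. Since $\binom d\ell\ge(d/\ell)^\ell$, every fixed unit vector $u$ satisfies $\|\langle u,\psi\rangle\|_p^2\le(p\ell_2/d)^{\ell_1}$. Markov's inequality gives

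$$\mathbb P(|\langle u,\psi\rangle|>\eta)\le N^{-13},\qquad \eta:=e^{\ell_1}(p\ell_2/d)^{\ell_1/2}\le N^{-\beta_1/2+o(1)}.$$

Put $n=\lfloor N^{\beta_2}\rfloor$. Call $z\in\mathbb R^N$ *flat* if it has $j\in[1,n]$ nonzero entries, each equal to $\pm j^{-1/2}$. Call $i\notin\operatorname{supp}z$ *exceptional* for $z$ if $|\langle\Psi z,\psi_i\rangle|>\eta|\Psi z|$.

Given the inputs in $\operatorname{supp}z$, these events are independent. So $z$ has more than $j/4$ exceptional indices with probability at most $N^{-3j}$. There are at most $(2N)^j$ flat vectors with $j$ nonzero entries. With probability tending to one, therefore, none has more than $j/4$ exceptional indices. Assume this event.

Let $\Lambda=\max_{|S|\le n}\|H[S]\|$, and let $F$ be the maximum of $|z^\top Hz'|$ over flat vectors with disjoint supports. Take a maximizing pair, with $z$ having the smaller support. The indices exceptional for $z$ make up at most a quarter of $\operatorname{supp}z'$, so they contribute at most $F/2$. The others contribute at most $\eta\sqrt{n\Lambda}$. Hence $F\le2\eta\sqrt{n\Lambda}$.

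Let $\alpha$ have at most $n$ nonzero entries, with sorted magnitudes $\alpha_1^*\ge\alpha_2^*\ge\cdots$. It is a nonnegative combination of flat vectors supported in $\operatorname{supp}\alpha$, with total weight

$$\sum_j(\alpha^*_j-\alpha^*_{j+1})\sqrt j=\sum_j\alpha_j^*\big(\sqrt j-\sqrt{j-1}\big)\le|\alpha|\sqrt{1+\log n}.$$

For a uniformly random subset $C\subset[N]$, we have $\alpha^\top(H-hI)\alpha=4\,\mathbb E\,\alpha_C^\top H\alpha_{C^c}$. Thus

$$\max_{|S|\le n}\|H[S]-hI\|\le2(1+\log n)F=o(1)\sqrt\Lambda.$$

In particular $\Lambda\le1+o(1)\sqrt\Lambda$. So $\Lambda=O(1)$, and the lemma follows. ∎

**Blocks and inducing points.** Assume the conclusion of Lemma 2 with $\beta_2>\beta$. We claim that, uniformly over the choices in Theorem 1,

$$\operatorname{avg}_i\big(h-v_i(D;S_i)\big)_+\to0.\tag{7}$$

Write $K=\Phi^\top\Phi$, where $\Phi$ stacks $\Psi$ on a square root of $K-H$. Since $0\preceq Q\preceq K$ and $\operatorname{rank}Q\le M$, we have $Q\preceq\Phi^\top P_0\Phi$ for an orthogonal projector $P_0$ of rank at most $M$. Let $P$ project onto the span of the $\Psi$-components of its range. Then $P_0\preceq P\oplus I$, and so $D\succeq\Psi^\top(I-P)\Psi$.

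Splitting $[N]$ into sets of size at most $N^{\beta_2}$ gives $\|H\|=O(N^{1-\beta_2})$. Therefore $\sum_i|P\psi_i|^2\le M\|H\|=o(N)$.

Let $\alpha$ attain $v_i(D;S_i)$, so that $|\alpha|\le1/\sigma$. Lemma 2, applied to $S_i\cup\{i\}$, gives $|\Psi\alpha|=O(1)$ and $\langle\psi_i,\Psi\alpha\rangle=o(1)$. Hence

$$v_i(D;S_i)\ge|(I-P)\psi_i|^2-2\langle(I-P)\psi_i,\Psi\alpha\rangle\ge h-O(|P\psi_i|)-o(1).$$

Averaging over $i$ proves (7).

**Theorem 1.** Put $\ell_0=\log N/\log(d/\log N)$, so that $\ell_0\to\infty$ and $\ell_0=o(\log N)$. Choose $s$ with $2s^2d=\ell_0/\tau$. For each fixed $t$ we have $dp_t\sim\ell_0t/\tau$. Consequently, if $\ell\sim\pi$, then $\tau\ell/\ell_0$ converges in law to $\mu$.

For fixed $c\in(0,1)$, the terms of $K$ with $\ell\le c\ell_0$ have total rank at most

$$\big(ed/(c\ell_0)\big)^{c\ell_0}=N^{c+o(1)}.$$

They are negligible, and the remaining terms have diagonal at most $\mu[c\tau,\infty)+o(1)$. Lemma 1 and $c\uparrow1$ give the first limit.

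For the second, fix $\beta<\beta_2<\beta_1<1<c'$. Apply (7) with $\ell_1=\lceil\beta_1\ell_0\rceil$ and $\ell_2=\lfloor c'\ell_0\rfloor$, for which $h\ge\mu(\beta_1\tau,c'\tau)-o(1)$. Each such choice succeeds with probability tending to one. A diagonal argument, with $\beta_1\downarrow\beta$ and $c'\uparrow\infty$, gives one sequence of inputs satisfying the second limit. ∎

**Proposition 1.** Choose $2s^2d=1$. As $d\to\infty$, $\pi$ converges to a Poisson mixture $\bar\pi$ with every $\bar\pi_\ell>0$. Fix an integer $\ell_1>1/\gamma$. Choose $\ell_2$ large and $\beta$ close to $1$ so that

$$\sum_{\ell=\ell_1}^{\ell_2}\bar\pi_\ell>\beta^{-\nu}\sum_{\ell>\ell_1}\bar\pi_\ell.$$

Take $\beta<\beta_2<\beta_1<1$ and $d=\lfloor N^{\beta_1/\ell_1}\rfloor$. The terms with $\ell\le\ell_1$ have total rank $O(N^{\beta_1})$. Lemma 1 gives $\operatorname{avg}_iv_i(K)\le\sum_{\ell>\ell_1}\bar\pi_\ell+o(1)$, and (7) completes the proof. ∎

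### A.3 Proof of Proposition 2

If $L_{ii}=0$, the claim follows from $\hat v_i\le1$. Assume $L_{ii}>0$.

**Tapered weights.** Let $\alpha$ attain $v_i(D\circ L)$. Put $g=Le_i/L_{ii}$ and $\alpha'=g\circ\alpha$. Then

$$g_i=1,\qquad L\succeq L_{ii}gg^\top,\qquad g_j^2\le1/L_{ii}.$$

Let $\rho$ be the objective in (2) for the matrix $D$, evaluated at $\alpha'$. Since $e_i-\alpha'=g\circ(e_i-\alpha)$, the Schur product theorem gives

$$\rho\le v_i(D\circ L)/L_{ii}.$$

This argument applies to any positive semidefinite matrix. In particular,

$$v_i(A)\le v_i(A\circ R)\quad\text{for $A\succeq0$ and any correlation matrix $R$}.\tag{8}$$

Moreover, $\sigma^2|\alpha|^2\le v_i(D\circ L)\le L_{ii}$ and $|g|^2\le\|L\|/L_{ii}$. By Cauchy–Schwarz,

$$|\alpha'|_1^2\le\sigma^{-2}\|L\|.$$

**Greedy steps.** We use the argument of Barron et al. (2008). Represent the latent residual at $x_i$ and the noisy residuals by vectors $F$ and $Y_j$ in $L^2$, with $|Y_j|^2\le1+\sigma^2$. Put $Y=\sum_j\alpha'_jY_j$, so that $|F-Y|^2=\rho$.

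Let $r_l$ be the error after projecting $F$ onto the first $l$ selected observations, and let $\Delta_l=|r_l|^2-\rho$. Then

$$|r_l|^2=\langle r_l,Y\rangle+\langle r_l,F-Y\rangle\le|\alpha'|_1\max_{j\in T_i}|\langle r_l,Y_j\rangle|+\tfrac12(|r_l|^2+\rho).$$

Adding $j$ lowers the variance by at least $\langle r_l,Y_j\rangle^2/(1+\sigma^2)$. Thus, while $\Delta_l>0$,

$$\Delta_{l+1}\le\Delta_l-\Delta_l^2/c,\qquad c=4(1+\sigma^{-2})\|L\|.$$

If $\Delta_m>0$, each step increases $1/\Delta_l$ by at least $1/c$. Hence $\hat v_i\le\rho+c/m$. This also holds if the candidates run out, since then $\hat v_i\le\rho$. Multiply by $L_{ii}$ and use $\hat v_i\le1$ to finish. ∎

### A.4 Proof of Theorem 2

Let $\phi_t$ be the unit-norm feature map of $e^{-t|x-x'|^2}$. For nonempty $C\subset[N]$, put

$$\rho_{C,t}=\frac1{|C|}\sum_{i\in C}\phi_t(x_i)\phi_t(x_i)^\top,\qquad \operatorname{Ent}_C(t)=-\operatorname{tr}\rho_{C,t}\log\rho_{C,t}.$$

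The nonzero eigenvalues of $\rho_{C,t}$ are those of $G_t[C]/|C|$. We omit $C$ when $C=[N]$.

**Concavity.** Strong subadditivity (Lieb and Ruskai, 1973) states that the von Neumann entropies of a tripartite state and its marginals satisfy $S_{123}+S_2\le S_{12}+S_{23}$. Apply it to the uniform mixture of the pure states $\phi_h(x_i)\otimes\phi_t(x_i)\otimes\phi_h(x_i)$, $i\in C$. Since $G_s\circ G_t=G_{s+t}$, this gives

$$\operatorname{Ent}_C(t+2h)+\operatorname{Ent}_C(t)\le2\operatorname{Ent}_C(t+h).$$

The function $\operatorname{Ent}_C$ is continuous and vanishes at $0$. It is therefore concave, and

$$\operatorname{Ent}_C(ct)\ge c\operatorname{Ent}_C(t)\quad(0\le c\le1),\qquad t\operatorname{Ent}'(t)\le\operatorname{Ent}(t)\le\log N.\tag{9}$$

**Entropy production.** Fix $t$ and write $G=G_t$. This matrix is positive definite because the inputs are distinct. Put

$$X_r=\operatorname{diag}(x_{1r},\dots,x_{Nr}),\qquad c_{ab}=\sum_{r=1}^d(u_a^\top X_ru_b)^2.$$

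In terms of commutators, $\partial_tG=-\sum_r[X_r,[X_r,G]]$, which has trace zero. Therefore

$$N\operatorname{Ent}'(t)=-\operatorname{tr}(\partial_tG\log G)=\sum_{a,b}c_{ab}(\lambda_a-\lambda_b)\log\frac{\lambda_a}{\lambda_b}.\tag{10}$$

**The role of the dimension.** The derivative $\partial_r\phi_t(x_i)$ has squared norm $2t$. Its inner product with $\phi_t(x_j)$ is $-2t[X_r,G]_{ij}$. Projecting it onto the span of the $\phi_t(x_j)$ gives

$$4t^2\big([X_r,G]\,G^{-1}[X_r,G]^\top\big)_{ii}\le2t.$$

Summing over $i$ and $r$,

$$\sum_{a,b}c_{ab}\frac{(\lambda_a-\lambda_b)^2}{\lambda_b}\le\frac{Nd}{2t}.\tag{11}$$

Pair $(a,b)$ with $(b,a)$ and use $u\le\sinh u$ for $u\ge0$. This shows that the sum in (10) is at most the sum in (11). Integrating in $t$, and applying the result to any subset of the inputs,

$$\operatorname{Ent}_C(t)-\operatorname{Ent}_C(s)\le\frac d2\log\frac ts\qquad(0<s<t).\tag{12}$$

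By continuity, (12) also holds for repeated inputs.

**A Poincaré inequality.** Fix $i$ and put $z_{jl}=2t\langle x_j-x_i,x_l-x_i\rangle$. Then $G_{jl}=G_{ij}G_{il}e^{z_{jl}}$. The function $ze^z-(e^z-1)$ has nonnegative Taylor coefficients, so applying it entrywise to $(z_{jl})$ gives a positive semidefinite matrix. Hence, for every $g\in\mathbb R^N$,

$$g^\top Gg-(Gg)_i^2\le\sum_{j,l}g_jg_lG_{jl}z_{jl}.$$

Take $g=(\log G)e_i$. The left side is $\operatorname{Var}_i(\log\lambda)$. The right side is $2t\sum_r([X_r,\log G]^\top G[X_r,\log G])_{ii}$. Summing over $i$,

$$\sum_i\operatorname{Var}_i(\log\lambda)\le2t\sum_{a,b}c_{ab}\lambda_a\log^2\frac{\lambda_a}{\lambda_b}\le4t\sum_{\lambda_a>\lambda_b}c_{ab}\lambda_a\log^2\frac{\lambda_a}{\lambda_b}.\tag{13}$$

**Combining the estimates.** For $u\ge0$ we have $u\le(1+u)(1-e^{-u})$ and $(1+u)^2\le4e^{u/2}$. Treating $u\le2\log d$ and $u>2\log d$ separately yields

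$$u^2\le(1+2\log d)(1-e^{-u})u+\frac4d\,e^u(1-e^{-u})^2.$$

Insert this into (13) with $u=\log(\lambda_a/\lambda_b)$. By (10) and (11), the right side is at most

$$2(1+2\log d)\,Nt\operatorname{Ent}'(t)+8N.$$

The theorem now follows from (9). ∎

We also need to relate individual inputs to subset entropies. Define

$$s_i(t)=1-\frac{\mathbb E_i\log\lambda}{\log N}.$$

Since $\mathbb E_i\lambda^{-1}=1$, Jensen's inequality gives $s_i(t)\le1$.

**Lemma 3.** *For distinct inputs and every nonempty $C\subset[N]$,*

$$0\le\frac{\log N}{|C|}\sum_{i\in C}s_i(t)-\operatorname{Ent}_C(t)\le\log\frac N{|C|}.$$

*Proof.* We have $s_i(t)\log N=-\langle\phi_t(x_i),(\log\rho_t)\phi_t(x_i)\rangle$. The middle expression is therefore the relative entropy $\operatorname{tr}\rho_{C,t}(\log\rho_{C,t}-\log\rho_t)$, which is nonnegative. The upper bound follows from $\rho_{C,t}\preceq(N/|C|)\rho_t$ and operator monotonicity of the logarithm. ∎

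### A.5 Proof of Theorem 3

The main work is the construction of a taper.

**Lemma 4.** *Assume (H) and $\log d=o(\log N)$. For arbitrary inputs there is a taper $L$ such that*

$$\|L\|\le N^{\beta+o(1)},\qquad\operatorname{tr}L=N-o(N),\qquad\operatorname{avg}_i\big(v_i(K\circ L)-b^{-\nu}v_i(K)\big)_+\to0,$$

*with $b=\beta$. If $d=o(\log N)$, such a taper exists for every fixed $b\in[\beta,1)$.*

*Proof.* Let the integer $n$ tend to infinity so slowly that $n^{100}\log(2d)\le\log N$. If $d=o(\log N)$, require also $nd=o(\log N)$.

**Step 1: separating the inputs.** We first perturb the inputs so that almost all of them reach full entropy by $t=e^n$.

Put $q=n^{50}$. Let $(i_1,\dots,i_q)$ be the digits of $i-1$ in base $\lceil N^{1/q}\rceil$, and append to $x_i$ the vector $n^{-2}q^{-1/2}(e_{i_1},\dots,e_{i_q})$. The new inputs are distinct, and their dimension $d'$ satisfies $\log(2d')=O(n^{-50}\log N)$.

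Let $G_t^0,K^0$ denote the original matrices and $G_t,K$ the new ones. With $\omega_t=e^{-2t/(n^4q)}$,

$$(G_t)_{ij}=(G^0_t)_{ij}\prod_{l=1}^q\big(\omega_t+(1-\omega_t)\mathbf 1\{i_l=j_l\}\big).$$

Expanding the product expresses $G_t$ as a convex combination of correlation matrices. In it, $G_t^0$ has weight $\omega_t^q=e^{-2t/n^4}$, and $I$ has weight $(1-\omega_t)^q$. The first weight gives

$$\|K-K^0\|_*\le2N\int(1-e^{-2t/n^4})\,\mu(dt)=o(N).$$

Entrywise multiplication by a taper does not increase the nuclear norm. By Lemma 1, it suffices to prove the lemma for the new inputs.

The second weight and concavity of the von Neumann entropy give $\operatorname{Ent}(e^n)\ge(1-o(1/n))\log N$. By Lemma 3 with $C=[N]$, and because $s_i\le1$, all but $o(N)$ indices satisfy

$$s_i(e^n)>1-1/n.\tag{14}$$

**Step 2: assigning scales.** Put $\tau_a=e^{a/n}$ for integers $|a|\le n^2$. Define

$$b_a=\begin{cases}b,&\tau_a\le n^2,\\ \beta,&\tau_a>n^2,\end{cases}\qquad\delta_a=(1-b_a)\tau_a.$$

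For large $N$, every $a$ and every nonempty $C$ satisfy

$$\operatorname{Ent}_C(\delta_a)\ge(1-\beta)\operatorname{Ent}_C(\tau_a)-\frac{\log N}{2n}.\tag{15}$$

If $b_a=\beta$, this follows from (9). Otherwise $d=o(\log N)$ and $\tau_a\le n^2$. For $t\le n^2$, Step 1 mixes the original state with another of weight at most $2n^{-2}$. This changes the entropy by at most $2n^{-2}\log N+\log2$. Applying (12) to the original inputs gives $\operatorname{Ent}_C(\tau_a)-\operatorname{Ent}_C(\delta_a)\le o(n^{-1}\log N)$, which implies (15).

Put $\kappa=n^{-4}$. By averaging, there is $\theta\in[1-2/n,1-1/n]$ for which only $O(n^3\kappa N)=o(N)$ indices have $|s_i(\tau_a)-\theta|\le\kappa$ for some $a$. Discard these indices and those violating (14). Place each remaining $i$ in the class $C_a$, where $a$ is the smallest index with $s_i(\tau_a)>\theta$.

Let $C'\subset C_a$ consist of the indices with $s_i(\delta_a)<(1-\beta)\theta-1/n$. If $C'$ is nonempty, Lemma 3 and (15) give

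$$\Big((1-\beta)\theta-\frac1n\Big)\log N>\operatorname{Ent}_{C'}(\delta_a)\ge(1-\beta)\Big(\theta\log N-\log\frac N{|C'|}\Big)-\frac{\log N}{2n}.$$

Thus $|C'|\le N^{1-1/(2n)}$. Discard these indices as well, for every $a$. The set $C_*$ of all discarded indices has size $o(N)$, and each remaining $i\in C_a$ satisfies

$$s_i(\tau_a)>\theta+\kappa,\qquad s_i(\tau_{a'})<\theta-\kappa\quad(a'<a),\qquad s_i(\delta_a)\ge(1-\beta)\theta-\frac1n.\tag{16}$$

Theorem 2 and Chebyshev's inequality give, for every $t>0$,

$$\sum_i\mathbb P_i\left(\Big|1-\frac{\log\lambda}{\log N}-s_i(t)\Big|>\kappa\right)\le\zeta N,\qquad\zeta=O(n^{-42}).\tag{17}$$

Split $G_{\tau_a}=G_a^++G_a^-$ spectrally, with $G_a^+$ containing the eigenvalues at least $N^{1-\theta}$. Its diagonal entries are $\mathbb P_i(\lambda\ge N^{1-\theta})$. By (16) and (17),

$$\operatorname{rank}G_a^+\le N^\theta,\qquad\operatorname{tr}G_a^+[C_a]\le\zeta N,\qquad\operatorname{tr}G_a^-[C_{a'}]\le\zeta N\quad(a'>a).\tag{18}$$

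Below, direct sums over $a$ are extended by zero on $C_*$.

**Step 3: components below the assigned scale are negligible.** We show that

$$E_1=\bigoplus_a\int_0^{\tau_a}G_t[C_a]\,\mu(dt),\qquad E_2=\bigoplus_a\int_0^{b_a\tau_a}G_{t+\delta_a}[C_a]\,\mu(dt)$$

are negligible. In both, block $a$ is a mixture of the matrices $G_s[C_a]$ with $s\le\tau_a$, of total mass at most $1$.

Condition (H) gives $t^{-\nu}w(t)\le\nu\mu(t,\infty)\le\nu$, and hence $\mu[t_1,t_2]\le\nu\log(t_2/t_1)$. So the scales $s\in(e^{-1/n}\tau_a,\tau_a]$ have mass $O(1/n)$ in either mixture. The scales $s<e^{-n}$ have mass at most $\mu(0,e^{-n})=o(1)$. Summed over all classes, these two ranges contribute trace $o(N)$.

It remains to treat $e^{-n}\le s\le\tau_{a-1}$, for $a>-n^2$. Let $\operatorname{tail}(A)$ be the sum of all but the $\lfloor N^\theta\rfloor$ largest eigenvalues of $A$. This function is concave and unitarily invariant. By the Fourier representation of the Gaussian kernel, $G_{\tau_{a-1}}=G_s\circ G_{\tau_{a-1}-s}$ is an average of conjugates of $G_s$ by diagonal unitary matrices. Together with (18), this gives

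$$\operatorname{tail}(G_s[C_a])\le\operatorname{tail}(G_{\tau_{a-1}}[C_a])\le\zeta N.$$

Comparing spectral densities shows that $G_s\preceq(s'/s)^{d'/2}G_{s'}$ for $s\le s'$. Round $s$ up to a geometric grid of ratio $e^{1/d'}$ ending at $\tau_{a-1}$. This costs a factor of at most $2$ and uses at most $2nd'+1$ grid points.

Summing over the $O(n^2)$ classes, the remaining part of $E_1$ or $E_2$ is therefore dominated by the sum of two positive semidefinite matrices. One has trace $O(n^2\zeta N)=o(N)$. The other has trace at most $2N$ and rank

$$O\big(n^3d'N^{1-1/n}\big)=o(N).$$

Both are negligible.

**Step 4: decoupling the classes.** Put

$$B=\bigoplus_aB_a,\qquad B_a=\int_{\tau_a}^\infty G_t[C_a]\,\mu(dt).$$

We show that $B\lesssim K$.

The matrix $K$ is the Gram matrix of the functions $t\mapsto G_t^{1/2}e_i$ in $L^2(\mu;\mathbb R^N)$. Restrict the $i$th function to $t>\tau_a$ when $i\in C_a$, and replace it by zero when $i\in C_*$. Call the resulting Gram matrix $B'$.

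The Gram matrix of the removed parts has the diagonal blocks of $E_1$, together with $K[C_*]$. Fischer's determinant inequality and Step 3 show that it is negligible. By Lemma 1, $B'\lesssim K$.

For $a<a'$ and $t\ge\tau_a$, write

$$G_t=G_a^+\circ G_{t-\tau_a}+G_a^-\circ G_{t-\tau_a}.$$

The two summands are positive semidefinite and have the diagonals of $G_a^+$ and $G_a^-$. Every $A\succeq0$ satisfies $\|A[C,C']\|_*^2\le\operatorname{tr}A[C]\operatorname{tr}A[C']$. Hence (18) gives

$$\|G_t[C_a,C_{a'}]\|_*\le2\sqrt\zeta\,N.$$

The matrices $B'$ and $B$ have the same diagonal blocks, and $B'[C_a,C_{a'}]$ involves only scales $t>\tau_{a'}$. Thus $\|B'-B\|_*=O(n^4\sqrt\zeta\,N)=o(N)$, and $B\lesssim B'\lesssim K$.

**Step 5: the taper.** Put $\Lambda=N^{1-(1-\beta)\theta+2/n}$, so that $\Lambda\le N^{\beta+4/n}$. Remove from $G_{\delta_a}$ its eigenvalues above $\Lambda$, restrict the result to $C_a$, and call it $L_a$. Let $L=\bigoplus_aL_a$.

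Then $0\preceq L_a\preceq G_{\delta_a}[C_a]$ and $\|L\|\le\Lambda$. By (16) and (17),

$$\operatorname{tr}L\ge N-|C_*|-O(n^2\zeta N)=N-o(N).$$

The Schur product theorem gives

$$K\circ L\preceq E_2+\bigoplus_aA_a,\qquad A_a=\int_{b_a\tau_a}^\infty G_{t+\delta_a}[C_a]\,\mu(dt).$$

The blocks $A_a$ with $\tau_a>n^2$ have diagonal at most $\mu(\beta n^2,\infty)=o(1)$. Let $A$ be the direct sum with these blocks replaced by zero. Step 3 and Lemma 1 give $K\circ L\lesssim A$.

**Step 6: the constant.** Let $W$ have the Pareto density $\nu(1+y)^{-\nu-1}$ on $y>0$. This law is a generalized gamma convolution and is therefore self-decomposable (Thorin, 1977; Bondesson, 1992). That is, for each $b\in(0,1)$ there is $V\ge0$, independent of $W$, such that $bW+V$ has the law of $W$.

Fix a class with $\tau=\tau_a\le n^2$, and restrict all matrices to $C_a$. Substituting $t=b\tau(1+y)$ gives

$$A_a=\frac{(b\tau)^{-\nu}}\nu\,\mathbb E\big[w(b\tau(1+W))\,G_{\tau(1+bW)}\big].$$

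Let $R_a=\mathbb E\,G_{\tau V}$, which is a correlation matrix. Since $w$ is nondecreasing and $b(1+W)\le1+bW+V$,

$$A_a\circ R_a\preceq\frac{(b\tau)^{-\nu}}\nu\,\mathbb E\big[w(\tau(1+bW+V))\,G_{\tau(1+bW+V)}\big]=b^{-\nu}B_a.$$

Let $R$ be the direct sum of these $R_a$, extended by the identity on all other indices. By (8),

$$v_i(A)\le v_i(A\circ R)\le b^{-\nu}v_i(B).$$

Combining this with $K\circ L\lesssim A$ and $B\lesssim K$ proves the lemma. ∎

**Completion of the proof.** Fix $\beta'\in(0,\beta)$ and apply Lemma 4 with $\beta'$ in place of $\beta$. Then $\|L\|/m\to0$ and $\operatorname{avg}_i(1-L_{ii})\to0$.

We have $D\circ L\preceq K\circ L$. Also $K\lesssim D$, because $Q$ has rank $o(N)$ and trace at most $N$. Proposition 2 therefore gives

$$\operatorname{avg}_i\big(\hat v_i-(\beta')^{-\nu}v_i(D)\big)_+\to0.$$

Since $v_i(D)\le1$, letting $\beta'\uparrow\beta$ proves (4). If $d=o(\log N)$, use the second part of Lemma 4 and let $b\uparrow1$ instead.

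Finally, put $\tilde v_i=\min\{\hat v_i,\beta^{-\nu}v_i(D)\}$. By (4), replacing $\hat v_i$ with $\tilde v_i$ changes (3) by $o(N)$. The inequality $\log(1+cx)\le c\log(1+x)$ for $c\ge1$ gives (5), and the same argument with factor $1$ covers $d=o(\log N)$. For (6), use $\tilde v_i\le1$ to obtain

$$\frac{\sigma^2+\tilde v_i}{\sigma^2+v_i(D)}\le\frac{\sigma^2+\tilde v_i}{\sigma^2+\beta^\nu\tilde v_i}\le\frac{\sigma^2+1}{\sigma^2+\beta^\nu}\le\beta^{-\nu}.$$

Taking logarithms and summing over $i$ completes the proof. ∎
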